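# The Price of Finite Terms: An On-line Time–Space Trade-off for Occur-Check Free Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on the occur-check identifies Prolog programs that never retain a cyclic term, so that the check can be left out. We ask what is lost by writing only such programs. We give an on-line problem, with inputs of size $\Theta(n)$ containing shared variables and opaque constants, which a short program solves in $O(n)$ steps by means of cyclic terms. Consider a deterministic pointer machine whose heap is acyclic whenever it reads input. It can solve the problem in space $Ln$ and time $tn$ only if $Lt=\Omega(\log n/(\log\log n)^3)$, even with destructive assignment. With a nearly matching construction, the optimal time on such machines is $n(\log n)^{1/2-o(1)}$, and $n(\log n)^{1-o(1)}$ in linear space. The lower bound applies to conventional interpreters running any weakly occur-check free program under the Prolog selection rule.

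## 1 Introduction

Most Prolog systems leave out the occur-check in order to save time. A long line of work shows when this is harmless. Its central notion is NSTO (not subject to occur-check) [DFT91], for which there are sufficient conditions based on modes [AP94, CP94]. Drabent [Dra21] introduced the wider class of *weakly occur-check free* programs, in which a cyclic term may appear only during a unification that fails. All these programs get the semantics of finite terms without paying for the check.

One might hope that good enough conditions of this kind would make finite terms cost nothing. But the check is only one possible cost. The other is that the programmer must do without cyclic data. Colmerauer [Col82] proposed infinite trees as a data structure. Carro [Car04] reported experiments in which an interpreter that threads its object code into a cyclic term beats one that searches for jump targets. This leaves open whether a better program over finite terms could always close the gap.

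We show that it cannot. For a problem resembling Carro's, we determine the loss up to powers of $\log\log n$ (Propositions 3 and 4, Corollary 6):

| Heap | Steps needed | Steps sufficient |
|---|---|---|
| cyclic, linear space | $\Omega(n)$ | $O(n)$ |
| acyclic | $\Omega\big(n\sqrt{\log n}/(\log\log n)^{3/2}\big)$ | $O\big(n\sqrt{\log n/\log\log n}\big)$ |
| acyclic, linear space | $\Omega\big(n\log n/(\log\log n)^{3}\big)$ | $O(n\log n/\log\log n)$ |

The model is the deterministic pointer machine. The problem is on-line, its input terms contain shared variables, and its outputs are constants taken from the input. The lower bounds are unconditional, and they hold even if no time is spent on the occur-check.

The closest earlier theorem we know is Pippenger's [Pip97]. For on-line computation on opaque symbols, pure Lisp can be slower than impure Lisp by a logarithmic factor. His pure machine lacks both cycles and assignment, and his proof uses the fact that an old cell cannot point to a newer one. This is false for logical variables. It is also false for lazy evaluation, under which his problem becomes easy [BJM97]. We keep his on-line setting and opaque symbols, but we allow arbitrary assignment and forbid only cycles.

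The proof borrows several ideas. We count the cells that must be visited to reach the outputs, as in [Cha90]. We separate old from recent memory, as in [FS89]. The sampling in Lemma 11 is of the kind used for locally decodable codes [KT00] and for static data structures [PTW10].

### Preliminaries

Logarithms are to base 2. We use a standard kind of pointer machine (cf. [Sch80]).

**Definition 1.** A *cell* has a tag from a fixed finite set and two fields. Each field is empty or points to a cell. A **machine** has a finite deterministic program and finitely many pointer registers. In one *step* it may:

- copy or clear a register, or allocate a cell with empty fields;
- load or assign a field, or assign the tag, of a cell held in a register;
- branch on such a tag, or on the equality of two registers;
- *read*: the environment adds a term made of fresh cells and puts its root in a register;
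- *write* the label held in a register.

*Labels* are cells with a common tag and permanently empty fields. They represent opaque constants of the input and cannot be created. The **heap** is the directed graph of the cells reachable from the registers. A machine is **acyclic** if its heap has no directed cycle whenever it is about to read. It uses **space** $S$ if its heap has at most $S$ cells at those moments.

A compound term is represented by a bounded number of cells pointing to its arguments. An unbound variable is one cell with empty fields, shared by its occurrences.

A conventional interpreter for a fixed definite program, with `read/1`, `write/1` and the Prolog selection rule, is a machine. Binding a variable is an assignment. The pending atoms, the choice points and the trail are linked lists to which no term points. So the heap has a cycle only when a cyclic term is present. The number of steps is proportional to the number of clause heads tried plus the work done inside unification.

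Such an interpreter is acyclic if it performs the occur-check. It is also acyclic if it unifies over infinite terms and the program is weakly occur-check free for the inputs concerned. In that case every unification fails or has a finite result [Dra21, Section 3.2], and the bindings of a failed unification are undone before the next read.

## 2 Linking and walking

### 2.1 The problem

Think of $m$ blocks of code, each of which selects one of $D$ jumps. The blocks are given once. The jump targets are assigned afresh in each session. For a large integer $h$ let
$$m=2^h,\qquad s=6\lceil\log h\rceil,\qquad D=2^s,\qquad n=mD,\qquad \ell=\lfloor h/(100s)\rfloor .$$
Then $h=\Theta(\log n)$, $s=\Theta(\log\log n)$, and
$$D\ge h^6,\qquad n=m^{1+o(1)},\qquad 2^\ell=m^{o(1)},\qquad D^\ell\le m^{0.01},\qquad h^{2\ell}\le m^{1/300}. \tag{1}$$

*States* $u$ and *exits* $x$ are lists of $h$ bits. *Letters* $a$ are lists of $s$ bits. A **table** $T$ consists of a bijection $T_a$ from states to exits for each letter $a$. The $n$ pairs $(u,a)$ are its *entries*. A **link** $\pi$ is a bijection from exits to states. The pair $(\pi^{-1}(v),v)$ is the **knot** of the state $v$.

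A *walk* of length $d$ is given by a state $u_0$ and letters $a_1,\ldots,a_d$. It visits the states
$$u_i=\pi\big(T_{a_i}(u_{i-1})\big),\qquad i=1,\ldots,d .$$
Its $i$-th move uses the entry $(u_{i-1},a_i)$ and the knot of $u_i$. The walk is *simple* if $u_0,\ldots,u_d$ are distinct.

Bit lists serve as addresses in complete binary trees built with `f/2`. A table is represented by a tree of depth $h$ whose leaf $u$ is $b(c_u,X_u,B_u)$. Here the $c_u$ are distinct labels and the $X_u$ are distinct variables. The term $B_u$ is a tree of depth $s$ whose leaf $a$ is $X_{T_a(u)}$. A link is represented by a tree of depth $h$ whose leaf $u$ is $l(Y_u,Y_{\pi^{-1}(u)})$, where the $Y_u$ are distinct fresh variables.

**Definition 2.** In the **linking problem** the machine starts with a table in a register. It then reads $\lfloor D/s\rfloor$ *sessions*, followed by `stop`. A session consists of:

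- a command `link(N,K)`, where `N` is the session number written with $s$ bits and `K` is a link;
- $\lceil ms/h\rceil$ walks of length $\ell$, each given by commands $\mathit{start}(u_0),\mathit{next}(a_1),\ldots,\mathit{next}(a_\ell)$.

After each *start* or *next* command, and before reading again, the machine must write the label $c_{u_i}$ of the state reached.

The input has $\Theta(n)$ cells in total.

### 2.2 A program with cyclic terms

The program THREAD is started with `loop(Tab,_,_)`, where `Tab` is the table.

```prolog
loop(Tab,N,S) :- read(Cmd), do(Cmd,Tab,N,S).

do(link(N,K),Tab,_,_)      :- tie(Tab,K,N), loop(Tab,N,_).
do(start(U),Tab,N,_)       :- at(U,Tab,S), visit(S,Tab,N).
do(next(A),Tab,N,b(_,_,B)) :- at(A,B,X), at(N,X,S), visit(S,Tab,N).
do(stop,_,_,_).

visit(b(C,X,B),Tab,N) :- write(C), loop(Tab,N,b(C,X,B)).

tie(f(T0,T1),f(K0,K1),N)      :- tie(T0,K0,N), tie(T1,K1,N).
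tie(b(C,X,B),l(Y,b(C,X,B)),N) :- at(N,X,Y).

at([],T,T).
at([0|P],f(T,_),X) :- at(P,T,X).
at([1|P],f(_,T),X) :- at(P,T,X).
```

**Proposition 3.** *Executed without the occur-check, THREAD solves the linking problem in $O(n)$ steps and space.*

PROOF. Each variable $X_x$ grows into a tree with one position for each session. The call of `tie` puts $Y_x$ at the position of the current session, and binds $Y_x$ to the $b$-term of the state $\pi(x)$. So the commands move between $b$-terms as the walk moves between states.

The first argument of every call determines the clause to be used. In each use of `at([],T,T)` one of the last two arguments is unbound, and chains of variable bindings have bounded length. Hence each head unification takes constant time. A link costs $O(ms)$ steps and a walk costs $O(h+\ell s)=O(h)$. A session therefore costs $O(ms)$. □

Linear time is optimal, as a correct machine has to inspect every bit of every *start* command.

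### 2.3 Unrolling the cycles

**Proposition 4.** *There is an acyclic machine which, given an integer $1\le L\le\sqrt\ell$ in unary, solves the linking problem in space $O(Ln)$ and in $O(n\ell/L)$ steps.*

PROOF. Bind each $X_x$ to a list of fresh variables $X_x^1,\ldots,X_x^L$. In one traversal build $L$ copies of the table, the $j$-th with $X_x^j$ in place of $X_x$. For each state $u$ keep the list $[S_u^2,\ldots,S_u^L,u]$, where $S_u^j$ is leaf $u$ of copy $j$. This takes $O(Ln)$ steps.

Given a link, first bind each $Y_{\pi^{-1}(u)}$ to the list kept for $u$. Then, for all $x$ and $j$, put the $j$-th element of $Y_x$ at the position of the session below $X_x^j$. This takes $O(Lms)$ steps. Copy $j$ now leads to copy $j+1$, and copy $L$ leads to bit lists, so there is no cycle.

A walk starts in copy 1. After every $L$ moves it finds the address of its state, and re-enters copy 1 in $O(h)$ steps. The total time is $O(n(L+\ell/L))=O(n\ell/L)$. □

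## 3 The lower bound

We show that unrolling is nearly optimal.

**Theorem 5.** *For every acyclic machine that solves the linking problem there is $c>0$ such that the following holds for all large $h$ and all $L,t\ge1$. Suppose that on every input with parameter $h$ the machine uses space $Ln$, and spends at most $tn$ steps on the sessions. Then*
$$L\,t\ \ge\ c\,\frac{\log n}{(\log\log n)^3}.$$
*The time spent on the table before the first session is unrestricted.*

**Corollary 6.** *On acyclic machines the linking problem requires $\Omega(n\sqrt{\log n}/(\log\log n)^{3/2})$ steps, and $O(n\sqrt{\log n/\log\log n})$ steps suffice. In space $O(n)$ it requires $\Omega(n\log n/(\log\log n)^3)$ steps, and $O(n\log n/\log\log n)$ steps suffice.*

PROOF. A machine that makes at most $tn$ steps in all, with $t\ge 1$, uses space $O(tn)$. So both lower bounds follow from Theorem 5. For the upper bounds take $L=\lfloor\sqrt\ell\rfloor$ and $L=1$ in Proposition 4. The former value is computable from the depth of the table in $h^{O(1)}$ steps. □

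The difficulty in proving the theorem is that a heap need not contain recognizable copies of the table. A cell may serve many states, and a path of pointers may skip many moves. The proof has three stages.

1. In a fast machine, labels that are far apart on a walk are joined by short paths in the heap.
2. For most states passed over, these paths contain an *anchor*. This is a pointer that nearly identifies the state, in a way that uses very little information about the table.
3. By acyclicity, the anchors of two distant states are joined within a small part of the heap. That part would predict the walk better than a random table allows.

Fix the machine, and assume
$$Lt\le h/s^3, \tag{2}$$
since otherwise there is nothing to prove. Asymptotic notation refers to $h\to\infty$ and is uniform in $L$ and $t$. The table, the links and the walks are chosen uniformly and independently.

### 3.1 Random tables

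A **guess** is a pair $(\pi,\Pi)$, where $\pi$ is a link and $\Pi$ is a set of at most $m^{1.1}$ pairs of states. For a table $T$, let $\mathit{hit}_d$ be the probability that a random walk of length $d$ under $T$ and $\pi$ is simple and has $(u_0,u_d)\in\Pi$.

Let $A$ be the average of the permutation matrices of the $T_a$. Call $T$ *expanding* if $\|A-\mathbf 1\mathbf 1^{\top}/m\|\le1/8$ in the spectral norm. Let $\alpha=2^{-13}$.

**Lemma 7.** *A random table is expanding with probability $1-o(1)$. For large $h$, every fixed guess and every $1\le d\le\ell$:*

1. $\Pr_T[\mathit{hit}_d\ge h^{-3}]\le m^{-n/(2h^4)}$;
2. $\Pr_T[T\text{ is expanding and }\mathit{hit}_d\ge2^{-d/2}]\le m^{-\alpha n/2}$.

The proof is in Appendix A.

We also need two simple facts. First, for fixed $T$ and $\pi$, each $u_i$ of a random walk is uniform and independent of the later letters. Second, for a random table, a walk of length $\ell$ is simple with probability $1-o(1)$. Indeed, as long as it is simple, its next entry is a fresh one, so the next state is a repetition with probability at most $\ell/(m-\ell)$.

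### 3.2 The interface of a session

By averaging, some session takes at most $2tms$ steps in expectation, and some walk of that session takes at most $2th$ steps in expectation. Fix the positions of this session and this walk in the input. From now on, "the walk" means this one.

Let $\tau_0$ be the moment just before the link of the session is read. Let $\tau_1$ be the moment just before the *start* command of the walk is read. Let $H_0$ and $H_1$ be the heaps at these moments. The relevant input has three independent parts:

- the *history* $\omega$, consisting of the table and the earlier sessions;
- the *prefix* $\xi$, consisting of the link $\pi$ and the earlier walks of the session;
- the walk.

The **interface** $\sigma$ records what the machine sees of its configuration at $\tau_0$ during the period from $\tau_0$ to $\tau_1$. It consists of:

- the control state and the register contents at $\tau_0$;
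- the cells of $H_0$ held in a register at some time in this period, with their tags at $\tau_0$;
- the contents at $\tau_0$ of those of their fields that are loaded before being assigned.

We take $\sigma$ up to isomorphism. Its cells are reachable from the registers through recorded fields. So they have a canonical depth-first numbering, and $\sigma$ has at most one embedding into any configuration. (Embeddings are injective and preserve everything recorded.) A history **extends** $\sigma$ if $\sigma$ embeds into its configuration at $\tau_0$.

The cells of $\sigma$ are *named* by their numbers. The cells allocated or read between $\tau_0$ and $\tau_1$ are named by a second series of numbers, in order of arrival. A pointer of the machine's memory at $\tau_1$ is **new** if it was assigned or read after $\tau_0$. Both its ends are named, so we identify it with a triple (name, field, name). Every pointer of $H_1$ is new or belongs to $H_0$.

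Put $W=20tms$. By (2),
$$m\le W\le 20mh/s^2 . \tag{3}$$
A pair $(\sigma,\xi)$ is **short** if it occurs in an execution with at most $W$ steps between $\tau_0$ and $\tau_1$.

**Lemma 8.**

1. *Let $(\sigma,\xi)$ occur in some execution. The execution on a history $\omega$ and the prefix $\xi$ has interface $\sigma$ iff $\omega$ extends $\sigma$. All these executions perform the same instructions between $\tau_0$ and $\tau_1$, and they have the same new pointers.*
2. *For a fixed history, at most $2^{O(W)}$ interfaces occur in short pairs.*
3. *There are $m^{O(W)}$ short pairs. Each has $O(W)$ names and new pointers.*

PROOF. 1. A history extends its own interface. Conversely, let $\omega$ extend $\sigma$, and compare its execution with the given one step by step. Every value loaded or tested is recorded in $\sigma$, or comes from $\xi$, or was produced by an earlier step of the period. So the two executions correspond under the embedding.

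2. Such an interface has $O(W)$ cells. Given the configuration at $\tau_0$, it is determined by stating which fields are recorded, for each cell in depth-first order.

3. An interface with $O(W)$ cells is described by $O(W\log W)$ bits, and there are $m^{O(m)}$ prefixes. At most $W$ cells are allocated, and the commands of a session have $O(ms)$ cells. □

By part 1, the distribution of the history given $(\sigma,\xi)$ is uniform on the histories extending $\sigma$. It does not depend on $\xi$, and in particular not on $\pi$.

### 3.3 Routes

Call an execution *regular* if the walk is simple and takes at most $20th$ steps.

**Lemma 9.** *In a regular execution the indices $0,\ldots,\ell$ can be partitioned into $O(ts)$ classes with the following property. If $i$ and $i'$ are the least and the greatest index of a class, then $H_1$ contains directed paths from a common cell to $c_{u_i}$ and to $c_{u_{i'}}$ whose union has fewer than $\ell$ pointers.*

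PROOF. Consider the cells of $H_1$ held in a register during the walk. There are $O(th)$ of them, and they include $c_{u_0},\ldots,c_{u_\ell}$. Take one that is not in a register at $\tau_1$. It first enters a register through a pointer of $H_1$ from another such cell. This is because a field assigned after $\tau_1$ points to a cell already seen, and a term read after $\tau_1$ arrives pointing only to its own cells. These pointers form a binary forest in $H_1$ with $O(1)$ roots.

Repeatedly cut off a minimal subtree with at least $\ell/2$ cells. Such a subtree has at most $\ell$ cells. Together with the remaining trees we get $O(th/\ell)=O(ts)$ pieces, each with at most $\ell$ cells. Put two indices in the same class when their labels lie in the same piece. Take the paths from the root of that piece. □

Fix one such choice for each regular execution. The two paths form the **route** of the class.

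An **item** is a new pointer or a knot. In a regular execution, the state $v=u_j$ is **bridged** if $j$ is not the least index of its class. Let $i$ and $i'$ be the least and the greatest index of that class. The **support** $I_v$ consists of the new pointers on the route and the knots of $u_{i+1},\ldots,u_{i'}$ other than the knot of $v$. Thus $|I_v|\le2\ell$. In an execution that is not regular, no state is bridged.

### 3.4 Anchors

Fix a short pair $(\sigma,\xi)$. Write $\Pr'$ and $\mathrm E'$ for probability and expectation conditioned on it. The history and the walk are still random. The items are fixed, and there are $O(W)$ of them.

**Definition 10.** An item $z$ is *heavy* for a state $v$ if
$$\Pr{}'[v\text{ is bridged and }z\in I_v]\ge m^{-1.01}.$$
An item is *common* if it is heavy for more than $m^{0.02}$ states. An **anchor** of $v$ is an item that is heavy for $v$ and not common. A state $v$ is **loose** in an execution if it is bridged and $I_v$ contains no anchor of $v$.

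The probabilities in the definition sum to at most $2\ell^2$ over all $v$ and $z$. So there are at most $2\ell^2m^{1.01}$ heavy pairs and at most $2\ell^2m^{0.99}$ common items. Which items are anchors of which states depends only on $(\sigma,\xi)$.

**Lemma 11.** *The probability that $(\sigma,\xi)$ is short and $\mathrm E'[\text{number of loose states}]>\ell/100$ is $o(1)$.*

PROOF. Let $(\sigma,\xi)$ be such a pair. We show that a few items then nearly determine many knots, and that this is unlikely for a random link.

*Choosing a sample.* For every history, a given state occurs among $u_1,\ldots,u_\ell$ with probability at most $\ell/m$. Let $V$ be the set of states that are loose with probability at least $1/m$. Then $\ell/100<|V|\ell/m+1$, so $|V|\ge m/200$.

Fix $v\in V$. Let $I$ be the set $I_v$ without its common items, drawn under the condition that $v$ is loose. No member of $I$ is heavy for $v$. So any given item lies in $I$ with probability at most $m^{-0.01}$.

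Form a set $\mathcal S$ by taking each item independently with probability $1/h$, and let
$$Z_v=\mathrm E_I\big[h^{|I|}\cdot\mathbf 1[I\subseteq\mathcal S]\big].$$
Then $\mathrm E_{\mathcal S}Z_v=1$. For an independent copy $I'$ of $I$, (1) gives
$$\mathrm E_{\mathcal S}Z_v^2=\mathrm E_{I,I'}\,h^{|I\cap I'|}\le1+2\ell\,m^{-0.01}h^{2\ell}=1+o(1).$$
By Chebyshev's inequality, $Z_v\ge1/2$ with probability $1-o(1)$.

By (3), the expected size of $\mathcal S$ is $O(W/h)=O(m/s^2)$. Hence we can fix $\mathcal S$ of size at most $m/(2s)$ such that $Z_v\ge1/2$ for at least $m/400$ states of $V$. Add all common items to $\mathcal S$, so that $|\mathcal S|\le m/s$. Each of these $m/400$ states satisfies
$$\Pr{}'[v\text{ is bridged and }I_v\subseteq\mathcal S]\ge h^{-2\ell}/(2m).$$
For a fixed history this event has probability at most $\ell/m$. So a fraction of at least $h^{-2\ell}/(2\ell)\ge m^{-0.01}$ of the histories extending $\sigma$ satisfy:

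$$\text{for some walk, } v \text{ is bridged and } I_v\subseteq\mathcal S. \tag{4}$$

*Decoding from a sample.* The definitions of this paragraph do not refer to $\xi$. A *sample* is any set of at most $m/s$ triples (name, field, name) and pairs (exit, state). The names range over the $O(W)$ possible ones. We require that each field has at most one target and that the pairs form a partial injection. There are $m^{O(m/s)}$ samples, and $\mathcal S$ is one of them.

Take a sample and a history extending $\sigma$. Form a graph from $H_0$ by adding a vertex for each name of the second series, and an edge for each triple of the sample. Names of the first series are interpreted through the embedding of $\sigma$. The graph has $Ln+O(W)$ vertices and out-degree at most 4.

Call a pair $(x,v)$ *derivable* if there are states $u,u'$ and two sequences of letters, of total length at most $\ell$, such that:

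- $c_u$ and $c_{u'}$ are reachable within $\ell$ edges from a common vertex;
- using the table and only the pairs of the sample, the first sequence leads from $u$ to the exit $x$, and the second leads from $v$ to $u'$.

The states $u,u'$ and the two sequences determine $x$ and $v$, since all the maps involved are injective. By (1) and (2), the number of derivable pairs is at most
$$(Ln+O(W))\cdot4^{2\ell+2}\cdot\ell^2D^\ell\le m^{1.02}.$$
Let $\Delta$ be the set of pairs derivable for a fraction of at least $m^{-0.01}$ of the histories extending $\sigma$. Then $|\Delta|\le m^{1.03}$, and $\Delta$ depends only on $\sigma$ and the sample.

For the sample $\mathcal S$, property (4) makes the knot of $v$ derivable. Indeed, the route lies in the graph, and the other knots between its two ends are in $\mathcal S$. So $\Delta$ contains at least $J=\lceil m/400\rceil$ knots of $\pi$.

*Counting.* A fixed set of at most $m^{1.03}$ pairs contains $J$ knots of a random link with probability at most
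$$\binom{\lfloor m^{1.03}\rfloor}{J}\frac{(m-J)!}{m!}\le\Big(\frac{e\,m^{1.03}}{J}\cdot\frac em\Big)^{J}\le m^{-m/500}.$$
Now fix the actual history. The link is still uniform. By Lemma 8.2 and (3), the number of sets $\Delta$ to consider is $2^{O(W)}m^{O(m/s)}=m^{o(m)}$. A union bound completes the proof. □

### 3.5 Proof of Theorem 5

We apply Lemma 7 to two families of guesses.

*Knots as anchors.* For a short pair $(\sigma,\xi)$, let $\Pi_0$ consist of the pairs of states such that the knot of one is an anchor of the other. Then $|\Pi_0|\le4\ell^2m^{1.01}$, so $(\pi,\Pi_0)$ is a guess. There are $m^{O(W)}$ such guesses, and $W=o(n/h^4)$ by (1) and (3).

By Lemma 7.1, with probability $1-o(1)$ the table has $\mathit{hit}_d<h^{-3}$ for all these guesses and all $d\le\ell$. The walk is independent of the history and the prefix. So the following event has probability at most $\ell^2h^{-3}+o(1)=o(1)$:

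(a) $(\sigma,\xi)$ is short, the walk is simple, and $(u_i,u_j)\in\Pi_0$ for some $i<j$.

*Pointers as anchors.* Let $\beta=\alpha/10$. Sort the cells of $H_1$ topologically, and cut the order into $O(L)$ intervals of at most $\beta n$ cells. Call them **layers**. A directed path meets each layer in a contiguous segment. This is the only use of acyclicity.

For a short pair and a layer $B$, define $\Pi_B$ as follows. It contains $(v,v')$ if an anchor of $v$ and an anchor of $v'$ are pointers whose source cells are joined, in one direction or the other, by a directed path inside $B$ of length at most $\ell$. Paths of length 0 are allowed. A cell is the source of anchors of at most $2m^{0.02}$ states. Therefore
$$|\Pi_B|\le2\cdot\beta n\cdot2^{\ell+1}\cdot(2m^{0.02})^2\le m^{1.1}.$$

The guess $(\pi,\Pi_B)$ is determined by $(\sigma,\xi)$, the graph induced on $B$, and the names of the named cells of $B$. For each cell of $B$ we give two successors and one name, each possibly absent. So the number of these guesses, over all inputs, is at most
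$$m^{O(W)}\cdot m^{(3+o(1))\beta n}\le m^{0.4\alpha n}.$$

By Lemma 7.2, with probability $1-o(1)$ the table has $\mathit{hit}_d<2^{-d/2}$ for all of them and all $d\le\ell$. The layers are determined before the walk is chosen. So the following event has probability at most $O(L)\,\ell^2\,2^{-s}+o(1)=o(1)$:

(b) $(\sigma,\xi)$ is short, the walk is simple, and $(u_i,u_j)\in\Pi_B$ for some layer $B$ and some $j\ge i+2s$.

*Conclusion.* By Markov's inequality, $(\sigma,\xi)$ is short with probability at least $0.9$, and the execution is regular with probability at least $0.9-o(1)$. By Lemma 11 and Markov's inequality, the probability that the pair is short and more than $\ell/10$ states are loose is at most $0.1+o(1)$. Hence there is a regular execution with a short pair and at most $\ell/10$ loose states, in which neither (a) nor (b) occurs.

In this execution all but $O(ts)$ states of the walk are bridged, and $ts=o(\ell)$ by (2). So at least $\ell/2$ states have an anchor in their support. Choose one such anchor for each. As (a) does not occur, it is not a knot. It is thus a pointer on the route of the state's class.

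There are $O(ts)$ routes, each made of two directed paths. The layers cut these paths into $O(tsL)$ segments, and the source of each chosen anchor lies in one of them. If the anchors of $u_i$ and $u_j$ have their sources in the same segment, then $(u_i,u_j)\in\Pi_B$ for its layer $B$. As (b) does not occur, $|i-j|<2s$. So each segment accounts for at most $2s$ states, and
$$\ell/2\le O(tsL)\cdot2s .$$
This gives $Lt=\Omega(\ell/s^2)=\Omega(h/s^3)$, as required. □

## 4 Comments

The scope of Theorem 5 is limited in several ways.

*The problem.* The proof needs the computation to be on-line, so that a link is independent of the heap built before it. It needs opaque labels, so that each output has to be reached through pointers. It also needs shared variables, which describe a permutation of $m$ elements by a term of size $O(m)$. We prove nothing for ground inputs or for off-line computation.

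*The machine.* Arrays and hashing on constants are outside the model, and so is an indexed clause database that changes at run time. Cut, negation as failure and destructive assignment are inside it, provided that no cycle survives until a read. Delay declarations are not covered: a variable points to its suspended atom and the atom points back, so the heap can be cyclic although all terms are finite. We count the work inside unification, and not only resolution steps.

*The bounds.* They are asymptotic, and the constants are large. For $L\le\sqrt\ell$, the upper and lower bounds on $Lt$ differ by a factor $O((\log\log n)^2)$. The bounds on total time differ by $O(\log\log n)$. We do not know whether another problem with labels as its only outputs forces a slowdown well above $\sqrt{\log n}$ when space is unrestricted.

**Conclusions.** Sufficient conditions for omitting the occur-check remove the cost of the check. They cannot remove the cost of doing without cyclic terms. For the linking problem on pointer machines, this cost is a factor $(\log n)^{1/2-o(1)}$, and $(\log n)^{1-o(1)}$ in linear space. In particular, on a conventional interpreter with the Prolog selection rule, no rewriting of THREAD into a weakly occur-check free program preserves its running time.

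## A Appendix. Proof of Lemma 7

*Expansion.* We use the matrix Bernstein inequality [Tro12, Theorem 1.6] in the following form. If $Z_1,\ldots,Z_D$ are independent random $m\times m$ matrices with mean zero and norm at most 1, then
$$\Pr\Big[\big\|\textstyle\sum_aZ_a\big\|\ge y\Big]\le2m\exp\Big(-\frac{y^2/2}{D+y/3}\Big).$$
Let $Z_a$ be the matrix of $T_a$ minus $\mathbf 1\mathbf 1^\top/m$, and let $y=D/8$. The bound is then at most $2me^{-D/134}=o(1)$.

*Chains.* Fix a guess $(\pi,\Pi)$ and a length $d$. Call a walk of length $d$ a *hit* if it is simple and $(u_0,u_d)\in\Pi$. A *chain* is a sequence of hits $w_1,\ldots,w_J$ with entries $e_1,\ldots,e_J$, such that $w_j$ uses $e_j$ and none of $e_1,\ldots,e_{j-1}$. We claim that for $J\ge n/h^4$,
$$\Pr_T[\text{there is a chain of length }J]\le m^{-J/2}. \tag{5}$$

A table with such a chain is determined by three pieces of data:

1. the set $E=\{e_1,\ldots,e_J\}$;
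2. the values of $T$ outside $E$;
3. an unordered set of $J$ records, giving for each $w_j$ its two ends, its letters, and the position of $e_j$ on it.

To decode a record, follow its walk forwards from the start and backwards from the end, up to the marked position, using only known values. Backward moves are unique because $\pi$ and the $T_a$ are bijections. When both parts succeed, we learn the true value of the marked entry. This always works for the greatest $j$ whose entry is still unknown. Indeed, $w_j$ avoids $e_1,\ldots,e_{j-1}$ and, being simple, uses $e_j$ only once. So trying the records repeatedly recovers $T$.

There are at most $(en/J)^J\le(eh^4)^J$ choices for item 1. Let $J_a$ be the number of entries of $E$ with letter $a$. Since $\prod_aJ_a!\ge J!/D^J\ge(J/eD)^J$, the number of choices for item 2 is
$$\prod_a\frac{m!}{J_a!}\le(m!)^D\,(eh^4/m)^J .$$
There are at most $m^{1.1}D^\ell\ell\le hm^{1.11}$ possible records, and $J\ge m$. So item 3 has at most $(ehm^{0.11})^J$ choices. Dividing by the number $(m!)^D$ of tables gives $(e^3h^9m^{-0.89})^J\le m^{-J/2}$. This proves (5).

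*Part 1.* Suppose $\mathit{hit}_d\ge h^{-3}$. Repeatedly choose a remaining hit and an entry on it, and discard all hits that use this entry. An entry is used by a fraction of at most $d/n\le h/n$ of all walks. So we obtain a chain of length $\lceil n/h^4\rceil$, and (5) applies.

*Part 2.* Let $T$ be expanding. We first show that, for any set $F$ of at most $2^{-10}n$ entries, the fraction of walks of length $d$ using only entries of $F$ is at most $2^{-d}$.

Let $A_F$ be the part of $A$ contributed by $F$, with rows indexed by states. Let $U$ be the set of states with more than $D/64$ entries in $F$, so that $|U|\le m/16$.

- The rows of $A_F$ in $U$ are dominated entrywise by those of $A$. They form a matrix of norm at most $\sqrt{|U|/m}+1/8\le3/8$.
- The other rows form a nonnegative matrix with row sums at most $1/64$ and column sums at most 1. Its norm is at most $1/8$.

Hence $\|A_F\|\le1/2$. With $P$ the matrix of $\pi$, the fraction in question is $\mathbf 1^\top(A_FP)^d\mathbf 1/m\le2^{-d}$.

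Now suppose $\mathit{hit}_d\ge2^{-d/2}$, and build a chain as in part 1, with a more careful choice of entries. While the remaining hits are more than a fraction $2^{-d}$ of all walks, they use more than $2^{-10}n$ entries. So one of these entries lies on a fraction of at most $2^{10}d/n$ of the remaining hits. Choose this entry and a remaining hit that uses it.

After $j\le\alpha n$ rounds, the remaining hits are at least a fraction
$$2^{-d/2}\,(1-2^{10}d/n)^{\alpha n}\ \ge\ 2^{-d/2}\,4^{-2^{10}\alpha d}\ =\ 2^{-3d/4}\ >\ 2^{-d}$$
of all walks. The process therefore yields a chain of length $\lceil\alpha n\rceil$, and (5) applies. □
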